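# THE CRITICAL BRANCHING FREQUENCY FOR PARTICLE APPROXIMATIONS TO THE SOLUTION OF THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

We study continuous-time particle filters in which $N$ particles move with the law of the signal and, every $\delta$ units of time, are replaced by $N$ equally weighted offspring according to an arbitrary unbiased rule. Let $N\to\infty$ and $\delta\to0$. For bounded Lipschitz signal coefficients and an informative $C_b^2$ sensor, we prove that a consistent rule exists if and only if $N^2\delta\to\infty$. If $N^2\delta\to0$, the mean output of every rule, given the observations, converges to the prior law of the signal. For smooth elliptic models on the torus, with initial density bounded above and below, we exhibit rules whose mean square error, given the observations, has the exact rate $c/N$ on smooth test functions. They require only $N^2\delta\to\infty$ in dimension one, and $\delta\ge N^{-2+\varepsilon}$, with $N$ even, in any dimension.

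*AMS subject classifications.* 93E11, 60G57, 65C35.
*Key words and phrases.* Zakai equation, branching algorithm, particle filters, resampling, lower bounds.

**1. Introduction.** Consider a $d$-dimensional signal $X$ and an $m$-dimensional observation $Y$ given, under a probability measure $P$, by

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,$$

where $B$ and $W$ are Brownian motions and $X_0,B,W$ are independent. The conditional law $\pi_t$ of $X_t$ given $(Y_s)_{s\le t}$ is obtained by normalizing the solution of the Zakai equation

$$p_t(\varphi)=\pi_0(\varphi)+\int_0^tp_s(A\varphi)\,ds+\int_0^tp_s(h^*\varphi)\,dY_s,$$

in which $A$ is the generator of $X$.

Crisan, Gaines and Lyons [5] approximate $p_t$ by particles of mass $1/N$ that branch independently, with minimal variance, every $\delta$ units of time. Crisan [4] showed that the mean square error is asymptotic to a constant times $1/(N\sqrt\delta)$. The algorithm is therefore slower than Monte Carlo whenever $\delta\to0$, and it needs $N\sqrt\delta\to\infty$ in order to converge. One of the questions in [4] is whether continuous time itself slows branching methods down. The analysis of a single algorithm cannot settle this, since either defect might disappear under a better branching mechanism.

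We settle the question for particle filters with constant population. The $N$ particles share a common random mass, and their offspring numbers need only be integers with sum $N$ and the correct conditional means. They may be correlated in any way and may depend on the entire past. This class includes multinomial, residual, stratified and systematic resampling, in any ordering, and the constant population version of [5] described in [1], Chapter 9. Write $p^N$ and $\pi^N$ for the resulting approximations on an interval $[0,T]$.

First, *no mechanism removes the condition $N\sqrt\delta\to\infty$*. Suppose that $f,\sigma$ are bounded and Lipschitz, that $h\in C_b^2$, and that $h(X_s)$ is not deterministic for some $s<T$. Then the condition is necessary and sufficient for the existence of a mechanism that is consistent on $[0,T]$ (Theorem 6). Moreover, every mechanism satisfies, for bounded $\varphi$,

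$$E\Big[\big(E[\pi^N_T(\varphi)\mid Y]-E[\varphi(X_T)]\big)^2\Big]\le C\|\varphi\|_\infty^2(N^2\delta)^{1/3}\tag{1}$$

(Theorem 5). A filter that branches too often thus returns, on average, the prior.

Second, *the loss of rate can be removed*. For smooth elliptic models on the torus, with initial density bounded above and below, and for smooth $\varphi$, we give mechanisms such that

$$\lim_{N\to\infty}N\,E\big[(p^N_T(\varphi)-p_T(\varphi))^2\mid Y\big]=c_*(\varphi)\qquad\text{a.s.}\tag{2}$$

The constant $c_*(\varphi)$ accounts only for the initial sample and the motion of the particles, and no mechanism for which $p^N\to p$ does better. For $d=1$, ordered stratified resampling achieves (2) as soon as $N\sqrt\delta\to\infty$ (Theorem 8). In any dimension, a new mechanism achieves it for even $N$ and $\delta\ge N^{-2+\varepsilon}$ (Theorem 10). With $\delta=N^{-\alpha}$, the rate in [4] is $N^{-1+\alpha/2}$. Here the rate is $N^{-1}$ for all $0<\alpha<2$, while for $\alpha\ge2$ and nonconstant $h$ every mechanism is inconsistent. Note that (2), unlike the rate in [4], is conditional on $Y$.

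For a fixed number of steps, Gerber, Chopin and Whiteley [8] showed that ordering the particles makes the resampling variance negligible, and Phillips et al. [12] use this to control asymptotic variances on fine time grids. The bounds per step in [8] and in Li, Wang, Deng and Liu [11] are $O(N^{-2})$ for $d=1$ and $O(N^{-1-2/d})$ for $d\ge2$. They sum to $o(1/N)$ only if $\delta\gg N^{-\min(1,2/d)}$. Lower bounds for frequent resampling are known for particular mechanisms, such as independent branching [4] and multinomial resampling [14].

Chopin, Singh, Soto and Vihola [3] showed that several mechanisms have a nondegenerate limit as $\delta\to0$, with $N$ fixed, when the weights are $1+O(\delta)$. Our weights fluctuate on the scale $\sqrt\delta$, and Theorem 5 shows that every mechanism then degenerates. Hairer and Weare [9] predicted such a collapse for a standard scheme and supported it numerically. Their remedy attaches tickets to the particles. It lies outside our class, as do filters that carry unequal weights between steps or steer the particles by feedback [13].

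Sections 2 and 3 introduce the model and the particle systems. Section 4 contains the lower bounds and Section 5 the mechanisms that achieve (2).

**2. Filtering framework.** We always assume the first of the following conditions. The second is used in Section 5.

**(B)** The functions $f$ and $\sigma$ are bounded and Lipschitz, and $h\in C_b^2(\mathbb R^d;\mathbb R^m)$.

**(R)** The functions $f,\sigma,h$ are $C^\infty$ and $\mathbb Z^d$-periodic, and $\sigma\sigma^*$ is positive definite. The signal is regarded as a process on the torus $\mathbb T^d$, where $\pi_0$ has a density bounded above and away from zero.

Let $\mathcal Y$ be the $\sigma$-field generated by $Y$ on $[0,T]$. Let $\tilde P$ be the usual equivalent measure under which $Y$ is a Brownian motion independent of $X$. For a path $V$, set

$$\Lambda_{s,t}(V)=\exp\Big(\int_s^th^*(V_r)\,dY_r-\tfrac12\int_s^t|h(V_r)|^2dr\Big).$$

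Then $p_t(\varphi)=\tilde E[\varphi(X_t)\Lambda_{0,t}(X)\mid\mathcal Y]$ and $\pi_t=p_t/p_t(1)$; see [1]. As in [4], we use the *backward solution* with terminal value $\varphi$ at time $t$,

$$\psi_s(x)=\tilde E\big[\varphi(X^{s,x}_t)\Lambda_{s,t}(X^{s,x})\mid\mathcal Y\big],\qquad s\le t,$$

where $X^{s,x}$ is the signal started from $x$ at time $s$. It depends only on the increments of $Y$ after $s$, and $p_t(\varphi)=\pi_0(\psi_0)$. For bounded Lipschitz $\varphi$, the standard moment estimates for $X^{s,x}-X^{s,y}$ and $\Lambda$ give

$$\tilde E\psi_s(x)^2\le C,\qquad\tilde E(\psi_s(x)-\psi_s(y))^2\le C|x-y|^2.\tag{3}$$

Under (R), we also need estimates for a fixed observation path. Almost every path has modulus of continuity $O(\omega(u))$, where $\omega(u)=\sqrt{u\log(e+1/u)}$. Fix such a path, and write $\mathbf P$, $\mathbf E$ and $\|\cdot\|_p$ for probability, expectation and $L^p$ norm given $\mathcal Y$. In this setting constants may depend on $Y$. Integration by parts gives

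$$\int_s^th^*(X_r)\,dY_r=(Y_t-Y_s)^*h(X_t)-\int_s^t(Y_r-Y_s)^*dh(X_r),$$

whence

$$\|\Lambda_{s,t}(X^{s,x})^{\pm1}-1\|_p\le C_p\,\omega(t-s).\tag{4}$$

It also shows that $\chi_s=e^{Y_s^*h}\psi_s$ solves

$$\partial_s\chi_s+e^{Y_s^*h}\big(A-\tfrac12|h|^2\big)\big(e^{-Y_s^*h}\chi_s\big)=0.$$

This equation is uniformly parabolic, with coefficients smooth in space and Hölder in time. Classical theory ([7], Chapters 1, 2 and 9) gives the following, uniformly in $s<t\le T$.

(P1) For smooth $\varphi$ and every $r$, $\|\psi_s\|_{C^r}\le C_r\|\varphi\|_{C^r}$, and $\nabla\psi$ is jointly continuous.

(P2) If $\varphi=1$, then $c\le\psi_s\le C$. The density of $p_t$ also lies between two positive constants.

(P3) We have $\psi_s(y)=\int k_{s,t}(y,z)\varphi(z)\,dz$, where, for $i=0,1$,
$$|\nabla_y^ik_{s,t}(y,z)|\le C(t-s)^{-(d+i)/2}e^{-c|y-z|^2/(t-s)}.$$

For the density bound, integrate the equation over $\mathbb T^d$. This shows that $\int\psi_0\,dx$ is comparable to $\int\varphi\,dx$ when $\varphi\ge0$.

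**3. Branching particle systems.** Let $\delta=T/n\le1/4$, $t_k=k\delta$ and

$$\kappa=N\sqrt\delta.$$

In all limits, $\delta=\delta(N)\to0$ as $N\to\infty$. The random inputs of the algorithm are independent of $(X,Y)$. We start from $N$ independent samples of $\pi_0$. Given the positions $x_1,\dots,x_N$ at time $t_k$, one step has two parts.

(a) The particles follow copies $V_j$ of the signal, driven by independent Brownian motions $B^j$, and reach positions $x_j'$ at time $t_{k+1}$. Put
$$\mu_j=\Lambda_{t_k,t_{k+1}}(V_j),\qquad\bar\mu=\frac1N\sum_j\mu_j,\qquad w_j=\frac{\mu_j}{\bar\mu}.$$

(b) Particle $j$ is replaced by $q_j\in\{0,1,2,\dots\}$ particles at $x_j'$.

Let $\mathcal F_k$ be the history of the observations and of the algorithm just after the branching at $t_k$, and $\mathcal G_k$ the history just before the branching at $t_{k+1}$. A *mechanism* is any rule that computes $(q_j)$ from $\mathcal G_k$ and fresh independent randomness so that

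$$\sum_jq_j=N,\qquad E[q_j\mid\mathcal G_k]=w_j.$$

Let $Z_0=1$ and $Z_{k+1}=\bar\mu Z_k$. For $t_k\le t<t_{k+1}$, let $\pi^N_t$ be the empirical probability measure of the particles at time $t_k$, and let $p_t^N=Z_k\pi_t^N$. A sequence of mechanisms is *consistent* if $\pi_t^N(\varphi)\to\pi_t(\varphi)$ in probability for every $t\le T$ and every bounded Lipschitz $\varphi$.

If $\psi$ has terminal value $\varphi$ at $t_l$, telescoping $p^N_{t_k}(\psi_{t_k})$ as in [4] gives

$$p^N_{t_l}(\varphi)-p_{t_l}(\varphi)=(\pi_0^N-\pi_0)(\psi_0)+\sum_{k<l}\big(Z_k\xi_k+Z_{k+1}\eta_k(\psi_{t_{k+1}})\big),\tag{5}$$

where the motion and branching errors are

$$\xi_k=\frac1N\sum_j\big(\mu_j\psi_{t_{k+1}}(x_j')-\psi_{t_k}(x_j)\big),\qquad\eta_k(F)=\frac1N\sum_j(q_j-w_j)F(x_j').$$

Given $\mathcal Y$, the successive terms in (5) are martingale differences.

For a deterministic function $\beta$ with $|\beta|\le b$, let $P^\beta$ be the law of the algorithm when it is fed the observation $Y_t=W_t+\int_0^t\beta_s\,ds$. These laws are equivalent on $[0,T]$. The choice $\beta=0$ gives $\tilde P$, and $P$ conditioned on $X$ corresponds to $\beta=h(X)$. We write $E_k$ for conditional expectation given $\mathcal F_k$, and $\mathcal H_k$ for $\mathcal F_k$ enlarged by the paths $V_j$.

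LEMMA 1. *Suppose that $(1+b)\sqrt\delta\le1$. Under $P^\beta$, put $\bar h_j=h(x_j)-\pi^N_{t_k}(h)$, $\Delta W=W_{t_{k+1}}-W_{t_k}$ and $\rho_j=E[w_j-1\mid\mathcal H_k]$. Then*

$$E_k(w_j-1-\bar h_j^*\Delta W)^2\le C(1+b)^2\delta^2,\tag{6}$$

$$|\rho_j|\le C(1+b)\delta,\qquad E_k|\rho_j|\le C(1+b)\delta\,(|\bar h_j|+\sqrt\delta),\tag{7}$$

*where $C$ depends only on $f,\sigma,h$.*

PROOF. Let $w_j(r)$ be the normalized weights accumulated over $[t_k,r]$, and put $\hat h_r=N^{-1}\sum_jw_j(r)h(V_j(r))$. By Itô's formula,

$$dw_j(r)=a_j(r)^*\big(dW_r+(\beta_r-\hat h_r)\,dr\big),\qquad a_j(r)=w_j(r)\big(h(V_j(r))-\hat h_r\big).$$

Given $\mathcal H_k$, the unnormalized weights and their reciprocals have bounded moments of every order. By Jensen's inequality, so do the $w_j(r)$. This gives the first bound in (7). It also shows that, given $\mathcal F_k$, $w_j(r)-1$ is $O(\sqrt\delta)$ in $L^4$. The same holds for $V_j(r)-x_j$. Hence $E_k|a_j(r)-\bar h_j|^2\le C\delta$, and the other two bounds follow from the equation for $w_j$. □

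We shall use *pivotal rounding*, called SSP in [8], Section 3.4.3. It takes nonnegative numbers with an integer sum and rounds each to an adjacent integer. It preserves the sum and the individual means, and distinct outputs have nonpositive covariance. The next bound is the constant population counterpart of the rate in [4].

PROPOSITION 2. *If $(q_j)$ is the pivotal rounding of $(w_j)$, then $\tilde E(p^N_{t_l}(\varphi)-p_{t_l}(\varphi))^2\le C/\kappa$ for bounded Lipschitz $\varphi$. This mechanism is consistent if $\kappa\to\infty$.*

PROOF. The conditional covariance matrix of $(q_j)$ has zero row sums and nonpositive off-diagonal entries, and $\operatorname{Var}(q_j)\le|w_j-1|$. Thus

$$\operatorname{Var}\Big(\sum_jq_jy_j\Big)=\sum_{i<j}|\operatorname{Cov}(q_i,q_j)|(y_i-y_j)^2\le2\sum_j|w_j-1|\,y_j^2.$$

Under $\tilde P$, $\psi_{t_{k+1}}$ is independent of $\mathcal G_k$, and $\tilde EZ_k^2\le C$. By (3) and (6), each branching term in (5) has second moment at most $C\sqrt\delta/N$. The summands of $\xi_k$ are conditionally independent. Bounding their variances by second moments about $\psi_{t_{k+1}}(x_j)$ gives $\tilde EZ_k^2\xi_k^2\le C\delta/N$. The initial term contributes $C/N$, and the bound follows by summation. Consistency follows because $p_t$ is continuous in $t$ and $p_t(1)>0$. □

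**4. The critical branching frequency.** At each step, the weights require the empirical distribution function of a scalar statistic to change, on average, by an amount of order $\sqrt\delta$. Its values are multiples of $1/N$, so the mean square of the change is at least of order $\sqrt\delta/N$. Over unit time this adds up to $1/\kappa$. Smooth test functions need not detect these fluctuations. We construct a bounded convex functional that does detect them, and that the motion of the particles can decrease only at a bounded rate.

Fix $\lambda>0$. Let $\mathcal K$ be the set of $\lambda$-Lipschitz functions in $L^2(0,\infty)$, and define

$$\Psi(G)=\max_{\theta\in\mathcal K}\big\{\langle G,\theta\rangle-\tfrac12\|\theta\|^2\big\}.$$

The maximizer is the projection $\hat G$ of $G$ on the closed convex set $\mathcal K$, and $0\le\Psi(G)\le\frac12\|G\|^2$. The expression being maximized is strongly concave in $\theta$, so

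$$\Psi(G_1)\ge\Psi(G_0)+\langle G_1-G_0,\hat G_0\rangle+\tfrac12\|\hat G_1-\hat G_0\|^2.\tag{8}$$

Let $\mathcal S_N$ be the set of nonincreasing right-continuous functions from $[0,\infty)$ to $\{0,1/N,\dots,1\}$ that vanish on $[1,\infty)$.

LEMMA 3. *If $G_0\in\mathcal S_N$, then $0\le\hat G_0\le G_0(0)$. There is a set $\mathcal E\subset(0,\infty)$, determined by $G_0$, whose complement has length at most $4(G_0(0)+1/N)/\lambda$, such that*

$$\|\hat G_1-\hat G_0\|^2\ge\frac1{241N}\int_{\mathcal E}|G_1-G_0|\qquad\text{for all }G_1\in\mathcal S_N.$$

PROOF. We first identify $\hat G$ for $G\in\mathcal S_N$, using the convex minorant construction from isotonic regression [2]. Let $H(x)=\int_0^x(G(y)+\lambda y)\,dy$ and let $\underline H$ be its greatest convex minorant. Put

$$O=\{H>\underline H\},\qquad\gamma(x)=\underline H'(x)-\lambda x.$$

Since $\underline H\ge\lambda x^2/2$, the components of $O$ are bounded open intervals of $(0,\infty)$. On each of them $\gamma$ has slope $-\lambda$ and $G-\gamma$ has integral zero. At a point $x>0$ outside $O$,

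$$H'(x-)\le\underline H'(x-)\le\underline H'(x+)\le H'(x+)\le H'(x-),$$

the last inequality holding because $G$ is nonincreasing. Hence $G$ and $\gamma$ are continuous and equal at $x$.

In particular, a component $(a,a')$ with $a>0$ satisfies $\lambda(a'-a)=G(a)-G(a')\ge1/N$. There are therefore finitely many components. The function $\gamma$ is continuous, vanishes for large $x$, and has derivative $-\lambda1_O$ almost everywhere. Also $\gamma(0+)\le G(0)$, since $\underline H\le H$ with equality at $0$. Consequently

$$0\le\gamma\le G(0),\qquad|O|\le G(0)/\lambda.$$

For $\theta\in\mathcal K$, integration by parts on each component gives

$$\langle G-\gamma,\theta-\gamma\rangle=-\int_O(H-\underline H)(\theta'+\lambda)\le0.$$

Thus $\gamma=\hat G$.

Let $O_0,O_1$ be the sets associated with $G_0,G_1$. Let $O^*\supset O_0$ be the union of all open intervals $I\subset(0,\infty)$ with $|I\cap O_0|>|I|/2$. Any finite family of intervals has a subfamily with the same union that covers each point at most twice, so $|O^*|\le4|O_0|$. Define

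$$\mathcal E=(1/(\lambda N),\infty)\setminus O^*,\qquad D=\hat G_1-\hat G_0.$$

On $\mathcal E\setminus O_1$ we have $D=G_1-G_0\in N^{-1}\mathbb Z$, and so $|G_1-G_0|/N\le D^2$.

Now let $I$ be a component of $O_1$ that meets $\mathcal E$, and let $\ell$ be its length. Then $\lambda\ell\ge1/N$, whether or not $0$ is an endpoint of $I$. Also $|I\setminus O_0|\ge\ell/2$. On $I$ we have $D'=-\lambda1_{I\setminus O_0}$, so $D$ sweeps an interval of length at least $\lambda\ell/2$. Hence

$$\int_ID^2\ge\frac1\lambda\int_ID^2|D'|\ge\frac{\lambda^2\ell^3}{96}.$$

The functions $G_1$ and $\hat G_1$ agree at the right endpoint of $I$, so $G_1-\hat G_1\ge-\lambda\ell$ on $I$. This difference has integral zero, which gives $\int_I|G_1-\hat G_1|\le2\lambda\ell^2$. Since $G_0=\hat G_0$ on $\mathcal E$,

$$\frac1N\int_{I\cap\mathcal E}|G_1-G_0|\le\lambda\ell\Big(2\lambda\ell^2+\int_I|D|\Big)\le\tfrac52\lambda^2\ell^3+\tfrac12\int_ID^2\le241\int_ID^2.$$

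Summing over the components completes the proof. □

Fix $g\in C_b^2$ with $0\le g\le1$, and a Lipschitz function $\zeta$ with $1_{\operatorname{supp}g}\le\zeta\le1$. Writing $\nu=\pi^N_{t_i}$, set

$$c_i=\nu\big(g\,(h-\nu(h))\big),\qquad M_i=\nu(\zeta),\qquad s_i=\nu\big(\zeta\,|h-\nu(h)|\big).$$

PROPOSITION 4. *Suppose that $(1+b)\sqrt\delta\le1$. Under $P^\beta$, for every mechanism, every $\lambda>0$ and all $k<l\le n$,*

$$\begin{aligned}\delta\sum_{i=k}^{l-1}E|c_i|\le{}&\frac{C\delta}\lambda\sum_{i=k}^{l-1}E\Big[\Big(M_i+\frac1N\Big)s_i\Big]+C\kappa\Big(EM_l^2+\delta\sum_{i=k}^{l-1}E\big[\lambda M_i+(1+b)M_i^2\big]\Big)\\&+C(1+\kappa)(1+b+\lambda+\lambda^{-1})\sqrt\delta.\end{aligned}$$

*The constant depends only on $f,\sigma,h,g,\zeta$ and $T$.*

PROOF. Let $G_i(x)=\pi^N_{t_i}(g>x)$. Then $G_i\in\mathcal S_N$, $G_i(0)\le M_i$ and $\Psi(G_i)\le M_i^2$. We apply (8) to $G_i$ and $G_{i+1}$.

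Put $\Phi(y)=\int_0^{g(y)}\hat G_i(x)\,dx$. The linear term in (8) equals $\pi^N_{t_{i+1}}(\Phi)-\pi^N_{t_i}(\Phi)$. By unbiasedness, its conditional mean is

$$\frac1N\sum_jE_i\big[\Phi(x_j')-\Phi(x_j)+\rho_j\Phi(x_j')\big].$$

We have $|\Phi|\le M_i\zeta$ and $|A\Phi|\le C(\lambda+M_i)\zeta$. Both bounds hold for smooth approximations of $\hat G_i$ with the same range and Lipschitz constant, which justifies the use of Itô's formula. Also $E_i\zeta(V_j(r))\le\zeta(x_j)+C\sqrt\delta$. With (7), we obtain

$$\big|E_i\langle G_{i+1}-G_i,\hat G_i\rangle\big|\le C\delta\big(\lambda+(1+b)M_i\big)(M_i+\sqrt\delta).\tag{9}$$

For the quadratic term, let $\mathcal E$ be the set that Lemma 3 associates with $G_i$. It is $\mathcal F_i$-measurable. By (6),

$$E[G_{i+1}(x)-G_i(x)\mid\mathcal G_i]=U(x)+J(x)^*\Delta W+R(x),\qquad J(x)=\frac1N\sum_j\bar h_j1_{\{g(x_j')>x\}},$$

where $U$ and $J$ are $\mathcal H_i$-measurable and $E_i\int|R|\le C(1+b)\delta$. The increment $\Delta W$ is symmetric and independent of $\mathcal H_i$, so

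$$E\big[|U+J^*\Delta W|\mid\mathcal H_i\big]\ge\sqrt{2\delta/\pi}\,|J|.$$

Moreover, $E_i|\int_0^\infty J-c_i|\le C\sqrt\delta$ and $E_i\sup_{x>0}|J(x)|\le s_i+C\sqrt\delta$. Jensen's inequality and the bound on the complement of $\mathcal E$ now give

$$E_i\int_{\mathcal E}|G_{i+1}-G_i|\ge\sqrt{\frac{2\delta}\pi}\Big(|c_i|-\frac4\lambda\Big(M_i+\frac1N\Big)s_i-C(1+b+\lambda^{-1})\sqrt\delta\Big).\tag{10}$$

Insert (9), (10) and Lemma 3 in (8), and multiply by $\kappa$. Since $\kappa\sqrt\delta/N=\delta$, the claim follows by taking expectations and summing over $i$. □

THEOREM 5. *Assume (B). There is a constant $C$, depending only on $f,\sigma,h,T$, such that for all $N,\delta$ and every mechanism,*

$$E\int_0^T\pi_t^N\big(|h-\pi_t^N(h)|^2\big)\,dt\le C(N^2\delta)^{1/3},\tag{11}$$

*and (1) holds for every bounded measurable $\varphi$. In particular, if $N^2\delta\to0$, then*

$$\liminf_{N\to\infty}E\big(\pi_T^N(\varphi)-\pi_T(\varphi)\big)^2\ge\operatorname{Var}\big(\pi_T(\varphi)\big).$$

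PROOF. By conditioning on $X$, it suffices to prove (11) and (1) under $P^\beta$ with $b=\sup|h|$. We may assume $\kappa\le1/(1+b)$, since otherwise both are trivial. Recall that $\sqrt\delta\le\kappa$.

Let $v_i$ be the integrand of (11) at $t_i$. Apply Proposition 4 with $\zeta=1$ and with $g$ an affine rescaling of each component of $h$ in turn. Since $s_i\le\sqrt{v_i}$, for $\lambda\ge1$ we get

$$\delta\sum_{i<n}Ev_i\le\frac{C\delta}\lambda\sum_{i<n}E\sqrt{v_i}+C\kappa\lambda\le\frac\delta2\sum_{i<n}Ev_i+\frac C{\lambda^2}+C\kappa\lambda.$$

The choice $\lambda=\kappa^{-1/3}$ proves (11).

For (1), let $\|\varphi\|_\infty\le1$ and $\varphi_k(x)=E\varphi(X_T^{t_k,x})$, and telescope $\pi^N_{t_k}(\varphi_k)$. The errors due to the initial sample, the motion and the branching have mean zero given $\mathcal Y$. Hence

$$E[\pi_T^N(\varphi)\mid\mathcal Y]-\pi_0(\varphi_0)=E\Big[\sum_kD_k\Bigm|\mathcal Y\Big],\qquad D_k=\frac1N\sum_j(w_j-1)\varphi_{k+1}(x_j').$$

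Lemma 1 gives $E_kD_k^2\le C\delta(v_k+\delta)$ and $|E_kD_k|\le C\delta(\sqrt{v_k}+\sqrt\delta)$. Splitting $\sum_k D_k$ into its martingale and predictable parts, we find

$$E\Big(\sum_kD_k\Big)^2\le C\delta\sum_k(Ev_k+\delta)\le C\kappa^{2/3}.$$

This proves (1). The last assertion follows from (1) by conditional Jensen's inequality. □

Theorem 5 says nothing when $\kappa$ is a large constant. To treat that case, we apply Proposition 4 in a region to which the filter gives very little mass.

THEOREM 6. *Assume (B), and suppose that $h(X_s)$ is not almost surely constant for some $s<T$. Let $\delta(N)\to0$. A consistent sequence of mechanisms exists if and only if $N\sqrt\delta\to\infty$.*

PROOF. Sufficiency is Proposition 2. For necessity, suppose that consistency holds along a subsequence on which $\kappa$ is bounded.

Say that $h_1(X_s)$ is not constant. Let $a<a'$ be its essential infimum and supremum, and put $D=a'-a$ and $\varepsilon=D/30$. Choose $g$ equal to $1$ on $\{h_1\le a+2\varepsilon\}$ and supported in $\{h_1\le a+3\varepsilon\}$. Choose $\zeta$ supported in $\{h_1\le a+4\varepsilon\}$. For large $L$, set

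$$b=L^3,\qquad\beta_t=b\,1_{\{t\ge s\}}(1,0,\dots,0)^*,\qquad I=[s+L/b,\ s+(L+1)/b].$$

Consistency also holds under the equivalent law $P^\beta$. Letting $N\to\infty$ in Proposition 4, and using $s_i\le CM_i$, we obtain by bounded convergence

$$\int_IE^\beta\big|\pi_t\big(g\,(h-\pi_t(h))\big)\big|\,dt\le C\big((\lambda^{-1}+b)\bar M^2+\lambda\bar M\big),\tag{12}$$

where $\bar M^2=\sup_{t\in I}E^\beta\pi_t(\zeta)^2$. Here and below, the constants do not depend on $L$ or $\lambda$. We show that the true filter violates (12).

Define the deterministic measures

$$\nu_t(\varphi)=E\Big[\varphi(X_t)\exp\Big(b\int_s^th_1(X_r)\,dr\Big)\Big],\qquad t\in I.$$

For $\varphi\ge0$, the ratio $p_t(\varphi)/\nu_t(\varphi)$ is, under $P^\beta$, an average of $\exp(\int_0^t h^*dW-\frac12\int_0^t|h|^2dr)$ with respect to a deterministic law on signal paths. By Jensen's inequality, each of its positive and negative moments is bounded, uniformly in $L$ and $\varphi$.

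Since $t-s\le2L^{-2}$, the exponential martingale inequality shows that $h_1(X)$ oscillates by more than $\varepsilon$ on $[s,t]$ with probability at most $Ce^{-cL^2}$. The exponential in $\nu_t$ is at most $e^{CL}$. Thus, for large $L$, $t\in I$ and fixed $y$,

$$ce^{L(a'-2\varepsilon)}\le\nu_t(1)\le Ce^{L(a'+\varepsilon)},\qquad\nu_t(g)\ge ce^{L(a-\varepsilon)},\qquad\nu_t(h_1\le y)\le Ce^{L(y+\varepsilon)}.$$

It follows that $\bar M\le Ce^{-L(D-7\varepsilon)}$ and $E^\beta\pi_t(h_1\le a'-4\varepsilon)\le Ce^{-L\varepsilon}$. Consequently, with probability at least $1/2$,

$$\pi_t(g)\ge ce^{-L(D+2\varepsilon)}\qquad\text{and}\qquad\pi_t(h_1)\ge a'-5\varepsilon.$$

On this event, $\pi_t(h_1)-h_1\ge D-8\varepsilon$ throughout the support of $g$. Taking $\lambda=\bar M^{1/2}$ in (12), we get

$$cL^{-3}e^{-L(D+2\varepsilon)}\le CL^3e^{-3L(D-7\varepsilon)/2}.$$

This is false for large $L$, since $D+2\varepsilon=32\varepsilon$ and $3(D-7\varepsilon)/2=34.5\,\varepsilon$. □

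**5. Branching algorithms with the Monte Carlo rate.** From now on we assume (R) and fix an observation path as in Section 2. Test functions are smooth functions on $\mathbb T^d$. For the backward solution with terminal value $\varphi$ at $T$, the constant in (2) is

$$c_*(\varphi)=\pi_0(\psi_0^2)-\pi_0(\psi_0)^2+\int_0^Tp_s(1)\,p_s\big(|\sigma^*\nabla\psi_s|^2\big)\,ds.$$

It is positive if $\varphi$ is not constant. We measure the total branching error by

$$\mathcal R_N(\varphi)=\max_{l\le n}\sum_{k<l}\mathbf E\big[Z_{k+1}^2\,\eta_k(\psi_{t_{k+1}})^2\big],$$

where in the $l$th sum $\psi$ has terminal value $\varphi$ at $t_l$. As in [4], (31), Itô's formula gives

$$\xi_k=\frac1N\sum_j\int_{t_k}^{t_{k+1}}\Lambda_{t_k,r}(V_j)\,(\nabla\psi_r^*\sigma)(V_j(r))\,dB^j_r.\tag{13}$$

We repeatedly use the following consequence of Burkholder's inequality: martingale differences $d_i$ satisfy

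$$\Big\|\sum_id_i\Big\|_p^2\le C_p\sum_i\|d_i\|_p^2,\qquad p\ge2.\tag{14}$$

PROPOSITION 7. (i) *If $p_s^N\to p_s$ weakly in $\mathbf P$-probability for every $s\le T$, then*
$$\liminf_{N\to\infty}N\,\mathbf E\big(p_T^N(\varphi)-p_T(\varphi)\big)^2\ge c_*(\varphi).$$

(ii) *Suppose that $|\eta_k(F)|\le C\sqrt\delta$, uniformly for $F$ in any bounded subset of $C^\infty$. Then $\sup_{N,k}\|Z_k\|_p<\infty$ for every $p$. If also $\mathcal R_N(\varphi)=o(1/N)$ for every smooth $\varphi$, then (2) holds.*

PROOF. By (5) and (13),

$$N\,\mathbf E\big(p_T^N(\varphi)-p_T(\varphi)\big)^2=\pi_0(\psi_0^2)-\pi_0(\psi_0)^2+\delta\sum_{k<n}\mathbf E\big[p^N_{t_k}(1)\,p^N_{t_k}(F_k)\big]+r_N,\tag{15}$$

where $0\le r_N\le N\mathcal R_N(\varphi)$ and

$$F_k(x)=\frac1\delta\int_{t_k}^{t_{k+1}}\mathbf E\big[\Lambda_{t_k,r}(X^{t_k,x})^2\,|\sigma^*\nabla\psi_r|^2(X^{t_k,x}_r)\big]\,dr.$$

By (4) and (P1), $F_k-|\sigma^*\nabla\psi_{t_k}|^2\to0$ uniformly in $k$ and $x$. Fatou's lemma proves (i).

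For (ii), (13) gives $\|Z_k\xi_k\|_p\le C\sqrt{\delta/N}\,\|Z_k\|_p$, and (4) gives $\|Z_{k+1}\|_p\le C\|Z_k\|_p$. Applying (14) to (5) with $\varphi=1$ yields

$$\|Z_l\|_p^2\le C+C\delta\sum_{k<l}\|Z_k\|_p^2.$$

Gronwall's lemma bounds the moments. If $\mathcal R_N=o(1/N)$, then (5) shows that $p_s^N\to p_s$. The moment bounds allow us to pass to the limit in (15). □

For $d=1$, we use the *ordered stratified resampling* of Kitagawa [10]. Identify $\mathbb T$ with $[0,1)$, and let $Q$ be the quantile function of $N^{-1}\sum_jw_j\delta_{x_j'}$. The $i$th new particle is placed at $Q((i-U_i)/N)$, where the $U_i$ are independent and uniform on $(0,1)$.

THEOREM 8. *Assume (R), let $d=1$, and use ordered stratified resampling. For almost every $Y$ there is $\kappa_0<\infty$ such that, for smooth $\varphi$ and $\kappa\ge\kappa_0$,*

$$\mathcal R_N(\varphi)\le\frac{C}{\kappa N}.$$

*If $N\sqrt\delta\to\infty$, then (2) holds for every smooth $\varphi$.*

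PROOF. Assume $\kappa\ge1$. The points $Q(i/N)$, $0<i<N$, divide $[0,1]$ into $N$ closed cells, some of which may be single points. The $i$th new particle lies in the $i$th cell. Thus $N\eta_k(F)$ is a sum of conditionally independent centered variables, each bounded by the oscillation of $F$ on one cell.

Let $\Gamma_{k+1}(x)$ be the length of the cell whose interior contains $x$, or $0$ if there is none. Then $|\eta_k(F)|\le N^{-1}\int|F'|$ and, by (14),

$$\mathbf E\big[|\eta_k(F)|^{2p}\mid\mathcal G_k\big]^{1/p}\le\frac{C_p}{N^2}\int_0^1|F'(x)|\min\big(\|F\|_\infty,\|F'\|_\infty\Gamma_{k+1}(x)\big)\,dx\tag{16}$$

for $p\ge1$. In particular, Proposition 7(ii) bounds the moments of $Z_k$.

We must show that the cells are short. A long cell forces a large local error, while short cells make local errors small by (16). We combine these two facts in a single inequality.

*Step 1: local errors control the cells.* Let $\psi^1$ be the backward solution with terminal value $1$ at $T$. Put

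$$z=2p_T(1)/\inf_{s,x}\psi^1_s(x),\qquad\tau=\min\{k:Z_k>z\}.$$

Note that $\{\tau>k+1\}\in\mathcal G_k$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. A *bump of width $\ell$* is a function $\phi((\cdot-x_0)/\ell)$ on the circle. Let $\Upsilon$ be the least constant such that

$$\big\|1_{\{\tau>l\}}\big(p^N_{t_l}(\varphi)-p_{t_l}(\varphi)\big)\big\|_{12}^2\le\Upsilon\,\ell^{3/2}\delta^{1/4}$$

for all $l\le n$ and all bumps $\varphi$ of width $\ell\in[\sqrt\delta,1/2]$. It is finite, because $Z_l\le z$ on $\{\tau>l\}$.

By (P2), $c\ell\le p_t(\varphi)\le C\ell$. Hence $\|1_{\{\tau>k\}}p^N_{t_k}(\varphi)\|_6\le C\ell(1+\sqrt\Upsilon)$. Put $e_L(y)=(1+|y-x_0|/L)^{-2}$. Dominating $e_L$ by a weighted sum of bumps gives

$$\|1_{\{\tau>k\}}p^N_{t_k}(e_L)\|_6\le CL(1+\sqrt\Upsilon),\qquad L\ge\sqrt\delta.\tag{17}$$

If $\Gamma_k(x)>2\ell$, then one of $(x-\ell,x)$ and $(x,x+\ell)$ contains at most one particle at time $t_k$. On $\{\tau>k\}$, the corresponding bump satisfies $p^N_{t_k}(\varphi)\le z/N\le c\ell/2$, provided $\kappa\ge2z/c$. Markov's inequality gives

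$$\mathbf P\big(\Gamma_k(x)>y,\ \tau>k\big)\le C(1+\Upsilon)^6(\sqrt\delta/y)^3,\qquad y>0.\tag{18}$$

Integrating, we find

$$\big\|1_{\{\tau>k\}}\min(1,\Gamma_k(x)/L)\big\|_6\le C(1+\Upsilon)\,\delta^{1/4}L^{-1/2}.\tag{19}$$

*Step 2: the cells control local errors.* Let the terminal value of $\psi$ at $t_l$ be a bump of width $\ell\in[\sqrt\delta,1/2]$. Write $u=t_l-s$ and $L=\sqrt{u+\ell^2}$. By (P1) and (P3),

$$|\psi_s|\le\frac{C\ell}L,\qquad|\psi_s'|\le\frac{C\ell}{L^2},\qquad|\psi_s'|\le\frac{C\ell}{L\sqrt u}\,e_L.\tag{20}$$

Multiply the motion terms in (5) by $1_{\{\tau>k\}}$ and the branching terms by $1_{\{\tau>k+1\}}$. This stopped sum is a martingale, and it equals the error on $\{\tau>l\}$.

By Rosenthal's inequality, the initial term has squared $L^{12}$ norm at most $C\ell/N$.

For the motion terms, use $|\psi_s'|^2\le C\ell^2u^{-1/2}L^{-3}e_L$ in (13). We have $e_L(y)\le e_L(x)(1+|y-x|/L)^2$ and $L\ge\sqrt\delta$. Hence $\Lambda_{t_k,s}(V_j)^2e_L(V_j(s))$ has conditional $L^6$ norm at most $Ce_L(x_j)$. The Burkholder–Davis–Gundy and Minkowski inequalities, together with (17), give

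$$\sum_{k<l}\|1_{\{\tau>k\}}Z_k\xi_k\|_{12}^2\le\frac{C(1+\sqrt\Upsilon)\ell^2}N\int_0^\infty\frac{du}{\sqrt u\,(u+\ell^2)}\le C(1+\sqrt\Upsilon)\frac\ell N.$$

For the branching terms with $k+1<l$, (20) gives $\int|\psi_s'|\le C\ell/\sqrt u$. By (16), (19) and (20), the sum of their squared $L^{12}$ norms is at most

$$\frac{C(1+\Upsilon)\ell^2\delta^{1/4}}{N^2\delta}\int_0^\infty\frac{du}{\sqrt u\,(u+\ell^2)^{3/4}}\le\frac{C(1+\Upsilon)}{\kappa^2}\,\ell^{3/2}\delta^{1/4}.$$

The last branching term is bounded by $C/N$. Since $1/N\le\sqrt\delta\le\ell$, (14) yields

$$\Upsilon\le C(1+\sqrt\Upsilon)+C\kappa^{-2}(1+\Upsilon).$$

Thus $\Upsilon\le C$ for $\kappa\ge\kappa_0$.

*Step 3: removal of the stopping.* Consider the stopped sum for $\psi^1$. By (13), (16) and (19) with $L=1$, its squared $L^{12}$ norm is at most $C/N+C\kappa^{-2}\delta^{1/4}\le CN^{-1/2}$. On $\{\tau\le n\}$, its value is at least $z\inf\psi^1-p_T(1)=p_T(1)$. Hence $\mathbf P(\tau\le n)\le CN^{-3}$.

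By (18), $\mathbf E[\Gamma_k(x);\tau>k]\le C\sqrt\delta$. We now use (16) with $p=1$, and the Cauchy–Schwarz inequality on $\{\tau\le n\}$, to obtain

$$\mathcal R_N(\varphi)\le C\kappa^{-2}\big(\sqrt\delta+N^{-3/2}\big)\le\frac C{\kappa N}.$$

Proposition 7(ii) gives (2). □

In higher dimensions we keep the particles in pairs of *twins*, born at the same point. After one step, two twins are about $\sqrt\delta$ apart. Choosing which of them reproduces changes a smooth sum over the particles by about $\sqrt\delta$. The $N/2$ choices together can therefore adjust that sum very finely over a range of order $\kappa$. When $\kappa$ is large, this suffices to cancel the error of rounding the weights.

The correction below resembles a Galerkin approximation of the gain in the feedback particle filter [13], but it acts through selection alone. We also need the flight phase of the cube method of Deville and Tillé [6].

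LEMMA 9. *Given finitely many $a_i\in\mathbb R$ and $u_i\in\mathbb R^M$, there are random $a_i'\in[\lfloor a_i\rfloor,\lceil a_i\rceil]$ with means $a_i$ such that $\sum a_i'u_i=\sum a_iu_i$ and at most $M$ of the $a_i'$ are not integers.*

PROOF. If more than $M$ coordinates are fractional, choose a nonzero vector $(y_i)$ supported on them with $\sum y_iu_i=0$. Move along $y$ or $-y$ until another coordinate becomes an integer, choosing the direction so that the mean displacement is zero. Repeat. □

Let $N$ be even and $\delta\ge N^{-2+\varepsilon}$. Put $K=\lceil N^\gamma\rceil$, where $\gamma>0$ is sufficiently small in terms of $d$ and $\varepsilon$. Below, $K^c$ stands for a constant times a power of $K$ whose exponent depends only on $d$; both may change from line to line. We take $N$ large throughout.

Let $u:\mathbb T^d\to\mathbb R^M$ list the real orthonormal trigonometric functions whose frequencies have maximum norm at most $K^2$, including the constant. Let $v$ list the nonconstant ones whose frequencies have maximum norm at most $K$. Then $M$, $u$ and the first two derivatives of $u$ are bounded by $K^c$.

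Pair the initial particles arbitrarily. At a branching time, let the $i$th pair have positions $y_i^\pm$ and weights $w_i^\pm$. Put

$$a_i=\frac{w_i^++w_i^-}2,\qquad r_i=\frac{w_i^+}{2a_i},\qquad\bar u_i=r_iu(y_i^+)+(1-r_i)u(y_i^-),\qquad\Delta_iu=u(y_i^+)-u(y_i^-).$$

Define $\bar v_i$ and $\Delta_iv$ likewise. The *twin mechanism* has four stages.

1. Apply Lemma 9 to $(a_i,\bar u_i)$, obtaining $(a_i')$. Since $u$ includes the constant, $\sum a_i'=N/2$.

2. Let $(Q_i)$ be the pivotal rounding of $(a_i')$, and put $e=\sum_i(Q_i-a_i')\bar v_i$.

3. Let $I$ be the set of pairs for which $a_i'$ is a positive integer, $r_i\in[\frac14,\frac34]$ and $|y_i^+-y_i^-|\le\sqrt\delta$. Put $S=\sum_{i\in I}\Delta_iv(\Delta_iv)^*$. Call the step *successful* if $S\succeq(N\delta/K)\mathrm{Id}$. In that case set $\theta_i=-(\Delta_iv)^*S^{-1}e$ for $i\in I$. In all other cases set $\theta_i=0$.

4. Apply Lemma 9 to $(Q_ir_i+\theta_i,\Delta_iu)$. Round the remaining fractional coordinates to adjacent integers, independently and without bias, and call the result $(R_i)$. Place $R_i$ pairs of twins at $y_i^+$ and $Q_i-R_i$ pairs at $y_i^-$.

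At most $M$ terms contribute to $e$, so $|e|\le K^c$ and $|\theta_i|\le K^c/\kappa\le1/4$. Hence $0\le R_i\le Q_i$. The set $I$ and the matrix $S$ are determined before stage 2, and $e$ has conditional mean zero at that point. Thus each $\theta_i$ has mean zero, and the offspring numbers $2R_i$ and $2(Q_i-R_i)$ have means $w_i^+$ and $w_i^-$. This is a mechanism in the sense of Section 3, and it takes $NK^c$ arithmetic operations per step.

THEOREM 10. *Assume (R), in any dimension. Let $N\to\infty$ through even integers, with $\delta\to0$ and $\delta\ge N^{-2+\varepsilon}$ for some $\varepsilon>0$. For sufficiently small $\gamma=\gamma(d,\varepsilon)$, the twin mechanism satisfies (2) for every smooth $\varphi$.*

PROOF. By construction,

$$\frac N2\eta_k(u)=\sum_i(Q_i-a_i')\bar u_i+\sum_{i\in I}\theta_i\Delta_iu+\sum_i(R_i-Q_ir_i-\theta_i)\Delta_iu.$$

The first sum is bounded by $K^c$, and the second by $N(K^c/\kappa)\sqrt\delta=K^c$. By Lemma 9, the third is bounded by $K^cd_k$, where $d_k=\max_i|y_i^+-y_i^-|$. On a successful step, the $v$-components of the first two sums are $e$ and $-e$. Therefore

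$$|\eta_k(u)|\le\frac{K^c}N,\qquad|\eta_k(v)|\le\frac{K^c}N\big(d_k+1_{\{\text{step }k\text{ fails}\}}\big).\tag{21}$$

*Step 1: a preliminary error bound.* Suppose that $\|F\|_{C^r}\le C_rK^{r+2}$ for all $r$. The part of the Fourier series of $F$ beyond frequency $K^2$ is uniformly $O(K^{r+2-2(r-d)})$, which is $O(N^{-2})$ for large $r$. Since $|\eta_k(\cdot)|\le2\|\cdot\|_\infty$, (21) gives

$$|\eta_k(F)|\le K^c/N\le C\sqrt\delta.$$

Proposition 7(ii) bounds the moments of $Z_k$. By (P1), this class of functions is preserved by the backward equation. Hence (5), (13) and (14) give, for every $p$,

$$\|p^N_{t_k}(F)-p_{t_k}(F)\|_p\le C_pK^c\big(N^{-1/2}+\kappa^{-1}\big).\tag{22}$$

We also have $\mathcal R_N(\varphi)\le K^c/\kappa^2$, which is $o(1/N)$ when $\delta\ge N^{-1/2}$. We may therefore assume $\delta\le N^{-1/2}$.

*Step 2: failure is rare.* Let $Dv$ be the Jacobian of $v$. The entries of $Dv\,Dv^*$ belong to the class in Step 1, and $\int Dv\,Dv^*dx\succeq\mathrm{Id}$. For small $\gamma$, the right-hand side of (22) is bounded by a negative power of $N$, even after multiplication by $M$. By (P2) and Markov's inequality with large $p$,

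$$\pi^N_{t_k}(Dv\,Dv^*)\succeq c\,\mathrm{Id}\tag{23}$$

outside an event of probability $O(1/N)$.

Let $k\ge1$, so that both members of a pair start from one point $x$. Uniformly in $x$, the law of $(y^+-y^-)/\sqrt\delta$ approaches the centered Gaussian law with covariance $2\sigma\sigma^*(x)$. Its second moment matrix on the unit ball is thus at least $c\,\mathrm{Id}$.

Let $S_0$ be the sum of $\Delta_iv(\Delta_iv)^*$ over all pairs with $|y_i^+-y_i^-|\le\sqrt\delta$. Taylor's formula gives

$$\mathbf E[S_0\mid\mathcal F_k]\succeq N\delta\big(c\,\pi^N_{t_k}(Dv\,Dv^*)-K^c\sqrt\delta\,\mathrm{Id}\big).$$

This is at least $cN\delta\,\mathrm{Id}$ when (23) holds. The summands of $S_0$ are conditionally independent and bounded by $K^c\delta$. By Chebyshev's inequality, $S_0$ differs from its conditional mean by more than $N\delta/K$ in norm with probability at most $K^c/N$.

It remains to count the pairs that appear in $S_0$ but not in $S$. At most $M$ of the $a_i'$ are fractional. The conditional probability that $a_i'=0$ is at most $(1-a_i)_+$. By (4), each of the events $\{a_i'=0\}$ and $\{r_i\notin[\frac14,\frac34]\}$ has probability at most $C\omega(\delta)$. Hence

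$$\mathbf E\|S_0-S\|\le K^c\delta\big(1+N\omega(\delta)\big).$$

Applying Markov's inequality at level $N\delta/K$ and collecting these bounds, we obtain

$$\mathbf P(\text{step }k\text{ fails})\le K^c\big(N^{-1}+\omega(\delta)\big)\le K^c\sqrt\delta,\qquad k\ge1.$$

*Step 3: conclusion.* For fixed smooth $\varphi$, (P1) shows that the Fourier tail of $\psi_s$ beyond frequency $K$ is $O(N^{-2})$. Since $\eta_k(1)=0$,

$$|\eta_k(\psi_{t_{k+1}})|\le C|\eta_k(v)|+CN^{-2}.$$

For $k\ge1$, we have $\|d_k\|_p\le C_pN^{1/p}\sqrt\delta$. Apply Hölder's inequality with $p$ so large that $N^{1/p}\le K$. The moment bounds on $Z_{k+1}$ and Step 2 then give

$$\mathbf E\big[Z_{k+1}^2\big(d_k^2+1_{\{\text{step }k\text{ fails}\}}\big)\big]\le K^c\sqrt\delta.$$

The step $k=0$ contributes at most $K^c/N^2$. Summing with the help of (21),

$$\mathcal R_N(\varphi)\le\frac{K^c}{N^2}+\frac1\delta\Big(\frac{K^c\sqrt\delta}{N^2}+\frac C{N^4}\Big)\le\frac{K^c}{\kappa N}=o(1/N).$$

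Proposition 7(ii) completes the proof. □

COROLLARY 11. *Assume (R), with $h$ not constant. Let $N$ be even and $\delta\sim N^{-\alpha}$, where $\alpha>0$. If $\alpha<2$, there is a mechanism that satisfies (2) and*

$$\mathbf E\big(\pi_T^N(\varphi)-\pi_T(\varphi)\big)^2=O(1/N)\qquad\text{a.s.}$$

*for every smooth $\varphi$. If $\alpha\ge2$, no sequence of mechanisms is consistent.*

PROOF. Apply Theorems 6 and 10, together with the inequality

$$p_T(1)\,|\pi_T^N(\varphi)-\pi_T(\varphi)|\le|p_T^N(\varphi)-p_T(\varphi)|+\|\varphi\|_\infty\,|p_T^N(1)-p_T(1)|.\qquad\square$$

In dimension one, Theorems 6 and 8 leave no gap: under (R), with $h$ not constant, the rate (2) is attainable whenever consistency is. For $d\ge2$, we have not determined the best rate when $N\sqrt\delta$ tends to infinity more slowly than every power of $N$. All the results concern a fixed time horizon, and the constants in this section depend on the observation path.
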